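# How Many Experts Does a Product of Factor Analysers Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Agakov (2000) observed that a product of Gaussian latent variable experts may need a whole team of experts to reproduce a simple covariance. We ask how large a team can ever be necessary. Let $N(d,r)$ be the least $m$ such that every finite product of $r$-factor analysers in $d$ dimensions equals a product of at most $m$ of them. Counting parameters suggests an answer of order $d/r$.

In the first part we prove that $N(d,1)=d-1$, but that $N(d,r)$ has order $d^2$ whenever $2\le r\le d-3$. For all sufficiently large $d$ and all $4\le r\le d-6$ we determine it to within one: it is $\binom d2-1$ or $\binom d2$. If the experts have spherical noise, $d-1$ of them always suffice. As a by-product, the largest factor-width-$k$ rank of a real $d\times d$ matrix is $\binom d2$ or $\binom d2+1$ for all $2\le k\le d-2$.

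In the second part we allow a relative error $\varepsilon$ in the precision matrix. For fixed $r\ge2$ and $\eta>0$, large $d$, and $\varepsilon$ between $d^{-1/2+\eta}$ and a constant depending on $r$, the worst-case number of experts has order exactly $d/\varepsilon^2$.

# 1 Background

> Many hands make light work.
>
> – Proverb

## 1.1 Introduction

A product of experts (Hinton, 1999) multiplies several densities and renormalizes the result. When the experts are Gaussian, their precision matrices add.

Agakov (2000) studied products of one-factor probabilistic principal component analysers (PPCA) with a common noise variance. He found that the loadings cannot in general be concentrated in one expert, even if the data come from a single one-factor model. The work has to be shared by a "team of experts". His Section 5.4 proposes giving the experts more factors and their own noise variances.

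We take both steps, and also let the noise vary between coordinates, so that each expert is a general factor analyser. Our question is: **beyond what size does enlarging the team give no new densities?**

An expert with $r$ factors has at most $d(r+1)$ parameters, and a covariance matrix has $d(d+1)/2$. One might therefore expect a team of order $d/r$ to suffice. We show that, for almost all $r$, the worst case requires about one expert for every pair of coordinates.

## 1.2 Structure of the Paper

Section 2 treats exact representation and Section 3 treats approximation. Section 4 discusses earlier work and limitations. The longer derivations are in Appendices A–C.

## 1.3 Products of Factor Analysers

Let $1\le r\le d-1$. An $r$-factor analyser is a Gaussian with covariance $WW^T+\Psi$, where $W\in\mathbb R^{d\times r}$ is arbitrary and $\Psi$ is diagonal and positive definite. Put $D=\Psi^{-1}=\operatorname{diag}(\beta_1,\dots,\beta_d)$. By the Woodbury identity, the possible precision matrices are exactly

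$$G=D^{1/2}(I-A)D^{1/2},\qquad 0\preceq A\prec I,\quad \operatorname{rank}A\le r. \tag{1.1}$$

Equivalently, $G$ is a positive definite matrix of the form $D-VV^T$ with $V\in\mathbb R^{d\times r}$. Positive multiples and principal submatrices of such matrices have the same form.

The means play no role, since every expert can be given the mean of the target. We therefore call a matrix (1.1) an *expert*, and a finite sum of experts a *product*. The number $N(d,r)$ is the least $m$ such that every product is a sum of at most $m$ experts. The set of products grows with $r$, so $N(d,r)$ need not be monotone in $r$.

## 1.4 Useful Notations

Throughout, $k=r+1$. We write $J$ for the all-ones matrix and $\langle X,Y\rangle=\operatorname{tr}XY$. For a set $T$ of coordinates, $1_T$ is its indicator vector, $E_T=1_T1_T^T$, and $T\pm i$ is $T$ with $i$ added or removed.

A vector is *$k$-sparse* if it has at most $k$ non-zero entries. The closed convex cone $\mathcal F_k$ consists of all sums of matrices $vv^T$ with $v$ $k$-sparse. These are the matrices of *factor width* at most $k$ (Boman et al., 2005).

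Finally, $\tau(d,r)$ is the least size of a family of $r$-sets of coordinates such that every $k$-set contains a member of the family.

# 2 Exact Representation

> Too many cooks spoil the broth.
>
> – Proverb

In this section we break an expert into sparse pieces, which bounds the size of the team from above. We then construct targets to which each expert can contribute only one piece.

## 2.1 The Size of the Team

**Theorem 1.** *For all $1\le r\le d-1$ we have $N(d,r)\le\binom d2$. The following table holds, with absolute constants in the $O(d)$ terms.*

| Factors | $N(d,r)$ |
|---|---|
| $r=1$ | $d-1$ |
| $r=2$ | between $d^2/8-O(d)$ and $(d-1)^2/4$ |
| $r=3$ or $r=d-5$ | $d^2/2-O(d)$ |
| $4\le r\le d-6$, with $d$ above an absolute constant | $\binom d2-1$ or $\binom d2$ |
| $r=d-4$ | between $d^2/8-O(d)$ and $\binom d2$ |
| $r=d-3$ | $\left\lceil \frac d3\left\lceil\frac{d-1}2\right\rceil\right\rceil$ |
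| $r=d-2$ | $\lceil d/2\rceil$ |
| $r=d-1$ | $1$ |

## 2.2 A Single Expert

The following expansion is a consequence of the Cauchy–Binet formula (Appendix A.1).

**Lemma 2.** *Let $G$ be an expert as in (1.1). There are a probability distribution $\rho$ on the sets of at most $r$ coordinates, with $\rho(\emptyset)>0$, and vectors $c_T$ supported in $T$, for $1\le|T|\le k$, such that*

1. *$G=\sum_Tc_Tc_T^T$;*
2. *$c_T(i)^2=\beta_i\,\rho(T-i)$ for $i\in T$;*
3. *the vectors $c_T$ with $|T|=k$ lie in one subspace of dimension $d-r$.*

*Conversely, $vv^T+\delta I$ is an expert whenever $v$ is $k$-sparse and $\delta>0$.*

The terms with $|T|=1$ add up to a positive definite diagonal matrix. Hence

$$K\text{ is a product}\iff K-\delta I\in\mathcal F_k\text{ for some }\delta>0. \tag{2.1}$$

In Appendices A.2 and A.3 we deduce the upper bounds.

**Proposition 3.** *$N(d,r)\le\min\{\binom d2,\ \tau(d,r)\}$.*

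## 2.3 Experts at the Boundary of the Model

Let $X_0=kI-J$. For a $k$-sparse vector $v$, the Cauchy–Schwarz inequality gives

$$v^TX_0v=k\|v\|^2-\Big(\sum_iv_i\Big)^2\ge0. \tag{2.2}$$

Equality holds exactly when $v$ is a multiple of some $1_T$ with $|T|=k$. In particular, $\langle X_0,G\rangle\ge0$ for every expert $G$.

A *book* is a matrix $\sum_{l\notin B}w_lE_{B+l}$ with $|B|=r$ and all $w_l\ge0$. We call $B$ its *spine*, and the sets $B+l$ with $w_l>0$ its *pages*.

**Lemma 4.** *If $G$ is a limit of experts and $\langle X_0,G\rangle=0$, then $G$ is a book.*

□ Apply Lemma 2 along a sequence of experts tending to $G$. The vectors $c_T$ are bounded, because their squared norms sum to the trace. Pass to a subsequence on which they all converge, and on which one fixed $r$-set $B$ maximizes $\rho$ among the $r$-sets. By (2.2), $c_T\to0$ for $|T|<k$, and $c_T\to\gamma_T1_T$ for $|T|=k$.

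Suppose $\gamma_T\ne0$. For $l\in T\setminus B$,

$$c_{B+l}(l)^2=\beta_l\,\rho(B)\ge\beta_l\,\rho(T-l)=c_T(l)^2 .$$

So $\gamma_{B+l}\neq0$ for these $l$, and $\rho(B)>0$ far along the sequence.

When $\rho(B)>0$, each of the $d-r$ vectors $c_{B+l}$, $l\notin B$, has exactly one non-zero coordinate outside $B$, namely $l$. These vectors are thus a basis of the subspace in Lemma 2(3), and

$$c_T=\sum_{l\in T\setminus B}\frac{c_T(l)}{c_{B+l}(l)}\,c_{B+l}.$$

In the limit this becomes $1_T=\sum_{l\in T\setminus B}1_{B+l}$. Reading off a coordinate in $B$ gives $|T\setminus B|\le1$, so $T\supset B$. Therefore $G=\sum_T\gamma_T^2E_T$ is a book with spine $B$. ■

**Proposition 5.** *Let $K_0$ be a non-negative combination of the matrices $E_T$, $|T|=k$. If $K_0$ is not a sum of $m$ books, then $N(d,r)>m$.*

□ Suppose that sums of $m$ experts come arbitrarily close to $K_0$. The summands are positive semidefinite, hence bounded, so $K_0$ is a sum of $m$ limits of experts. Each has a non-negative inner product with $X_0$, and $\langle X_0,K_0\rangle=0$. By Lemma 4 each is a book, which is a contradiction.

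So some neighbourhood of $K_0$ contains no sum of $m$ experts. By (2.1) it contains the products $K_0+\delta I$ for small $\delta>0$. ■

The products found in this way are not exceptional points. A small symmetric perturbation of $(\delta/2)I$ is diagonally dominant, and so lies in $\mathcal F_2$. Hence an open set of products needs more than $m$ experts.

## 2.4 Targets that Admit Only One-Page Books

Let $\mathcal T$ be a family of $k$-sets.

- It is *separated* if any two members share at most $k-2$ elements.
- It is *exposed* if some linear functional is non-negative at every $E_T$, $|T|=k$, and vanishes exactly for $T\in\mathcal T$.
- Its *rank* is the dimension of the span of $\{E_T:T\in\mathcal T\}$.

If $\mathcal T$ is separated and exposed, then

$$N(d,r)\ge\operatorname{rank}\mathcal T. \tag{2.3}$$

□ Choose $K_0$ in the cone generated by $\{E_T:T\in\mathcal T\}$, but outside the finitely many subspaces spanned by fewer than $\operatorname{rank}\mathcal T$ of these matrices. Suppose $K_0$ is written as a sum of books. All pages belong to $\mathcal T$, because $\mathcal T$ is exposed. Each book has at most one page, because $\mathcal T$ is separated. So at least $\operatorname{rank}\mathcal T$ books are needed, and Proposition 5 applies. ■

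To construct such families, label the coordinates by distinct integers, and let $a(T)$ be the sum of the labels in $T$. Every polynomial of degree at most two in $a(T)$ is a linear function of $E_T$, since $\operatorname{tr}E_T=k$ is constant.

The family $\{a(T)=0\}$ is separated, and is exposed by $a(T)^2$. If any two labels differ by at least two, the larger family $\{a(T)\in\{0,1\}\}$ is also separated, and is exposed by $a(T)(a(T)-1)$. Appendix B chooses the labels and computes the ranks, with the following outcome.

**Proposition 6.** *There are separated, exposed families of $k$-sets whose rank is at least*

- *$d^2/8-O(d)$ for $k=3$;*
- *$d^2/2-O(d)$ for $k=4$;*
- *$\binom d2-1$ for $5\le k\le d/2$, when $d$ exceeds an absolute constant.*

Large sets are handled by complementation. For $|T|=j<d$, the invertible matrix $J/j-I$ maps $1_T$ to $1_{T^c}$. Complementation therefore acts on the matrices $E_T$ by an invertible linear map. It preserves rank and exposedness, and it clearly preserves separation.

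**Proof of Theorem 1.** □ The upper bounds follow from Proposition 3 and the values of $\tau$ below.

- $\tau(d,1)=d-1$ and $\tau(d,d-1)=1$.
- $\tau(d,2)\le(d-1)^2/4$. Split the coordinates into two nearly equal halves, and take all pairs inside a half.
- By complementation, $\tau(d,d-2)$ is the least number of pairs covering all points, which is $\lceil d/2\rceil$.
- Likewise $\tau(d,d-3)$ is the least number of triples covering all pairs. Fort and Hedlund (1958) showed that this is $\lceil\frac d3\lceil\frac{d-1}2\rceil\rceil$.

For sets of size $1$, and for sets of size $2$, the matrices $E_T$ are linearly independent. By complementation the same holds for sizes $d-1$ and $d-2$. Let $k\in\{2,d-2,d-1\}$ and $K_0=\sum_{|T|=k}E_T$. In any expression of $K_0$ as a sum of books, every $k$-set must occur as a page, so it must contain a spine. Proposition 5 now gives $N(d,r)\ge\tau(d,r)$.

The remaining lower bounds follow from (2.3), Proposition 6 and complementation. ■

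## 2.5 Two Related Cases

The *factor-width-$k$ rank* of $K\in\mathcal F_k$ is the least number of terms $vv^T$, with $v$ real and $k$-sparse, that sum to $K$.

**Corollary 7.** *For $2\le k\le d-2$, the largest factor-width-$k$ rank of a real $d\times d$ matrix is $\binom d2$ or $\binom d2+1$.*

□ Subtracting the largest possible multiple of $e_1e_1^T$ from $K$ leaves a boundary point of $\mathcal F_k$. This needs at most $\binom d2$ terms by Appendix A.2.

For the lower bound, the inclusion matrix of pairs against $k$-sets has rank $\binom d2$ in this range (Gottlieb, 1966). So some non-negative combination of the $E_T$ lies outside the span of any $\binom d2-1$ of them. By (2.2), every term in a decomposition of this matrix is a multiple of some $E_T$. ■

The quadratic growth in Theorem 1 requires noise that differs between coordinates.

**Proposition 8.** *Every product of $r$-factor PPCA experts, each with its own noise variance, equals a product of at most $d-1$ such experts.*

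□ An expert with $D=\beta I$ has largest eigenvalue at most $\beta$ and trace greater than $(d-r)\beta$. So the product $K$ satisfies $\operatorname{tr}K>(d-r)\lambda_{\max}(K)$. Its vector $y$ of eigenvalues, divided by the largest one, lies in the polytope

$$\Pi=\Big\{y\in[0,1]^d:\ y_1=1,\ \sum_i y_i\ge d-r\Big\}.$$

Moreover all $y_i>0$, and the inequality for the sum is strict. The polytope has dimension $d-1$, and its vertices are $0/1$ vectors with at most $r$ zeros.

If $y=\mathbf 1$, one expert suffices. Otherwise the ray from $\mathbf 1$ through $y$ leaves $\Pi$ at a point $y^*$ strictly beyond $y$. Thus $y=(1-t)\mathbf 1+ty^*$ with $0<t<1$. The point $y^*$ lies in a proper face, so it is a convex combination of at most $d-1$ vertices $v$. Each vector $(1-t)\mathbf 1+tv$ is the spectrum of a PPCA precision. Placing these spectra in an eigenbasis of $K$ gives the result. ■

# 3 Approximate Representation

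> A miss is as good as a mile.
>
> – Proverb

## 3.1 Motivation

Proposition 5 uses a compactness argument, and gives no information about how well a smaller team can do. Let $N_\varepsilon(d,r)$ be the least $m$ such that for every product $K$ there is a sum $\tilde K$ of at most $m$ experts with

$$(1-\varepsilon)K\preceq\tilde K\preceq(1+\varepsilon)K. \tag{3.1}$$

For $r=1$, Theorem 1 bounds this by $d-1$, however small $\varepsilon$ is. For $r\geq2$ the accuracy has a price.

**Theorem 9.** *For $0<\varepsilon<1$ we have $N_\varepsilon(d,r)\le\lceil4d/\varepsilon^2\rceil$. For each $r\ge2$ there are $c_r,\varepsilon_r>0$ with the following property. For each $\eta>0$ and all $d\ge d_0(r,\eta)$,*

$$N_\varepsilon(d,r)\ge c_r\,d/\varepsilon^2\qquad\text{whenever }\ d^{-1/2+\eta}\le\varepsilon\le\varepsilon_r .$$

## 3.2 The Upper Bound

We use the theorem of Batson, Spielman and Srivastava (2012). For $c>1$, any sum $S$ of matrices $vv^T$ in dimension $d$ can be reweighted, keeping at most $\lceil cd\rceil$ terms, into a matrix $S'$ with

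$$S\preceq S'\preceq\Big(\frac{\sqrt c+1}{\sqrt c-1}\Big)^2S .$$

□ Take $c=4/\varepsilon^2$, so that the factor is at most $(1+\varepsilon)/(1-\varepsilon)$. Apply the theorem to $S=K-\delta I$ from (2.1), and put $\tilde K=(1-\varepsilon)S'+\delta I$. Then (3.1) holds. Sharing $\delta I$ among the retained terms turns each of them into an expert, by Lemma 2. ■

## 3.3 The Lower Bound

Let $r\ge2$. Appendix C constructs a graph $\Gamma$ on $n$ vertices, where $d/2\le n\le d$, with three properties:

- it is the edge-disjoint union of a family $\mathcal T$ of $k$-cliques;
- each vertex lies in exactly $\Delta$ members of $\mathcal T$;
- it has no other $k$-cliques.

For large $d$, any integer $1\le\Delta\le d^{1-2\eta}$ is possible.

Let $A_\Gamma$ be the adjacency matrix, and put

$$K_0=\sum_{T\in\mathcal T}E_T=\Delta I+A_\Gamma,\qquad X=(k-1)I-A_\Gamma .$$

Then $\langle X,K_0\rangle=0$, $\|K_0\|=k\Delta$ and $\|X\|_F\le k\sqrt{\Delta n}$.

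The next lemma is a quantitative substitute for Lemma 4. It is essential that its constant does not depend on the dimension.

**Lemma 10.** *There is $C=C(k)$ with the following property. If $G$ is an expert on the vertices of $\Gamma$, and $H$ indexes its $k$ largest noise precisions, then*

$$\sum_{(i,j)\notin H\times H}|G_{ij}|\le C\langle X,G\rangle .$$

□ Every graph on at most $k$ vertices, other than the $k$-clique, has spectral radius less than $k-1$. So there is $\kappa=\kappa(k)>0$ such that $c_T^TXc_T\ge\kappa\|c_T\|^2$ for $T\notin\mathcal T$. For $T\in\mathcal T$ we have $c_T^TXc_T\ge0$ by (2.2). Writing $q=\langle X,G\rangle$ and using Lemma 2, we obtain

$$\frac q\kappa\ \ge\ \sum_{T\notin\mathcal T}\|c_T\|^2=\sum_B\rho(B)\sum_{i\notin B,\ B+i\notin\mathcal T}\beta_i\ \ge\ \sum_{i\notin H}\beta_i\ \ge\ \sum_{i\notin H}G_{ii}. \tag{3.2}$$

For the middle inequality, note that members of $\mathcal T$ share at most one vertex and $r\ge2$. So for each $B$ at most one $i$ gives $B+i\in\mathcal T$, and the inner sum omits at most $k$ indices.

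Now let $T\in\mathcal T$ with $T\ne H$, and pick $i\in T\setminus H$. Write $c_T=\gamma1_T+e$ with $e\perp1_T$. Then $c_T^TXc_T=k\|e\|^2$ and $\gamma^2\le2c_T(i)^2+2\|e\|^2$. Hence

$$\|c_T\|^2\le2k\,c_T(i)^2+3\,c_T^TXc_T .$$

Summing over these $T$ and using (3.2) twice gives

$$\sum_{T\ne H}\|c_T\|^2\le\Big(\frac{2k+1}\kappa+3\Big)q .$$

The absolute values of the entries of $c_Tc_T^T$ sum to at most $k\|c_T\|^2$. The term $T=H$ is supported in $H\times H$. The lemma follows. ■

**Proof of the lower bound in Theorem 9.** □ Choose $\varepsilon_r<1$ with $(Ck+1)(k+2)\varepsilon_r<1$, and let $\Delta=\lfloor\varepsilon_r^2/\varepsilon^2\rfloor$. Pad $K_0$ with zeros to size $d$ and add $\varepsilon\Delta I$. The result $K$ is a product by (2.1).

Suppose a sum of $m\le\Delta n/k^2$ experts satisfies (3.1). Restrict everything to the vertices of $\Gamma$, and call the restricted sum $\tilde K$. Then $\|\tilde K-K_0\|\le(k+2)\varepsilon\Delta$. Consequently

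$$\|\tilde K-K_0\|_F\le(k+2)\varepsilon\Delta\sqrt n,\qquad \langle X,\tilde K\rangle=\langle X,\tilde K-K_0\rangle\le k(k+2)\varepsilon\Delta^{3/2}n .$$

The matrix $K_0$ has $(k-1)\Delta n\ge2\Delta n$ off-diagonal entries equal to one. The blocks $H\times H$ of the $m$ experts cover at most $\Delta n$ of them. Let $\Omega$ be a set of $\Delta n$ uncovered ones. By Lemma 10 and the Cauchy–Schwarz inequality,

$$\Delta n\le\sum_{(i,j)\in\Omega}|\tilde K_{ij}|+\sqrt{\Delta n}\,\|\tilde K-K_0\|_F\le(Ck+1)(k+2)\,\varepsilon\sqrt\Delta\cdot\Delta n<\Delta n .$$

This is a contradiction. Hence $N_\varepsilon(d,r)>\Delta n/k^2\ge\varepsilon_r^2\,d/(4k^2\varepsilon^2)$. ■

# 4 Conclusions

## 4.1 This Work in the Context of Previous Studies

Products of one-factor PPCA models were analysed by Agakov (2000), Williams, Agakov and Felderhof (2001), and Williams and Agakov (2002). Marks and Movellan (2001) related linear products of experts to factor analysis. We know of no earlier determination of the worst-case number of factor analysers in a product.

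The closest matrix results are those of Johnston, Moein and Plosker (2024). They show that a matrix of factor width two with $d\ge3$ and no zero entries has factor-width-2 rank $\binom d2$. For larger $k$ they give lower bounds from clique coverings, which amount to about $d^2/(k(k-1))$ terms when $k$ is fixed. Corollary 7 shows that the maximum does not decay with $k$ up to $k=d-2$. Theorem 1 needs more than this, since one expert can absorb many sparse terms. Lemma 4 and the separated families are what prevent such savings.

Several of our tools are borrowed.

- Expanding a least squares projection in minors is classical; see Ben-Tal and Teboulle (1990).
- The matrix $kI-J$ is a standard extremal example for matrices whose $k\times k$ principal submatrices are positive semidefinite (Blekherman et al., 2022).
- Bounding a decomposition rank from below by a finitely generated face is the method used for the completely positive rank by Bomze, Schachinger and Ullrich (2015) and Lavi (2026).
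- The inequality $a(T)(a(T)-1)\ge0$ is of hypermetric type (Deza and Laurent, 1997).
- The graphs of Appendix C come from Behrend (1946) and Ruzsa and Szemerédi (1978), in the form used by Alon (2002).
- The upper bound of Theorem 9 is a direct application of Batson, Spielman and Srivastava (2012).

## 4.2 Results

A product of one-factor analysers never needs more than $d-1$ experts, and neither does a product of PPCA models. With two or more factors and diagonal noise, the worst case is quadratic in $d$ until the number of factors reaches $d-2$. For large $d$ and $4\le r\le d-6$, an open set of targets needs at least $\binom d2-1$ experts, however many parameters each expert has. For fixed $r\ge2$, Theorem 9 gives the order of the trade-off between team size and accuracy, down to $\varepsilon=d^{-1/2+\eta}$.

## 4.3 Assumptions and Limitations

All results concern worst-case representation. They say nothing about typical targets or about learning algorithms. The threshold on $d$ in Theorem 1 has not been optimized, and the constants in Theorem 9 depend on $r$.

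## 4.4 Future Work

We have not closed the gaps of one in Theorem 1 and Corollary 7. The leading constants for $r=2$ and $r=d-4$ also remain open.

# Bibliography

Agakov, F. (2000). *Investigations of Gaussian Products-of-Experts Models.* MSc thesis, University of Edinburgh.

Alon, N. (2002). Testing subgraphs in large graphs. *Random Structures and Algorithms*, 21.

Batson, J., Spielman, D., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41.

Behrend, F. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139.

Blekherman, G., Dey, S., Molinaro, M., and Sun, S. (2022). Sparse PSD approximation of the PSD cone. *Mathematical Programming*, 191.

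Boman, E., Chen, D., Parekh, O., and Toledo, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, 405.

Bomze, I., Schachinger, W., and Ullrich, R. (2015). New lower bounds and asymptotics for the cp-rank. *SIAM Journal on Matrix Analysis and Applications*, 36.

Deza, M. and Laurent, M. (1997). *Geometry of Cuts and Metrics.* Springer.

Fort, M. and Hedlund, G. (1958). Minimal coverings of pairs by triples. *Pacific Journal of Mathematics*, 8.

Gottlieb, D. (1966). A certain class of incidence matrices. *Proceedings of the American Mathematical Society*, 17.

Hinton, G. (1999). Products of experts. *Proceedings of ICANN 99*.

Johnston, N., Moein, S., and Plosker, S. (2024). The factor width rank of a matrix. arXiv:2405.11556.

Lavi, Y. (2026). A linear gap for the maximal cp-rank. arXiv:2610.02289.

Marks, T. and Movellan, J. (2001). Diffusion networks, products of experts, and factor analysis. *Proceedings of ICA 2001*.

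Ruzsa, I. and Szemerédi, E. (1978). Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*, 18.

Williams, C. and Agakov, F. (2002). Products of Gaussians and probabilistic minor component analysis. *Neural Computation*, 14.

Williams, C., Agakov, F., and Felderhof, S. (2001). Products of Gaussians. *Advances in Neural Information Processing Systems*, 14.

# Appendix A: Derivation of the Upper Bounds

## A.1 Proof of Lemma 2

□ Let $1>a_1\ge\dots\ge a_r\ge0$ be the leading eigenvalues of $A$ in (1.1), and set $a_0=1$, $a_{r+1}=0$. Let $U_s$ hold the first $s$ orthonormal eigenvectors. The numbers $\theta_s=a_s-a_{s+1}$ are non-negative and sum to one, with $\theta_0>0$. They satisfy

$$I-A=\sum_{s=0}^r\theta_s(I-U_sU_s^T).$$

A subscript on a matrix below selects rows. The Cauchy–Binet formula gives

$$y^T(I-U_sU_s^T)y=\det\big([U_s,y]^T[U_s,y]\big)=\sum_{|T|=s+1}\big(\det[U_s,y]_T\big)^2 .$$

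For $|B|=s$ and $|T|=s+1$, define

$$\rho(B)=\theta_s\big(\det(U_s)_B\big)^2,\qquad c_T^Tx=\sqrt{\theta_s}\,\det[U_s,D^{1/2}x]_T ,$$

where the empty determinant is one. Cauchy–Binet also shows that $\rho$ sums to one.

Statement (1) follows by taking $y=D^{1/2}x$. Statement (2) follows by expanding along the last column. For (3), every $c_T$ with $|T|=k$ is orthogonal to the $r$ columns of $D^{-1/2}U_r$.

For the converse, let $T$ be a $k$-set containing the support of $v$. Put $\beta_i=\|v\|^2+\delta$ on $T$ and $\beta_i=\delta$ elsewhere. Then $D-(vv^T+\delta I)$ is positive semidefinite of rank at most $r$. ■

## A.2 The Bound $\binom d2$

We first show that *every boundary point $S$ of $\mathcal F_k$, $k\ge2$, is a sum of at most $\binom d2$ terms $vv^T$ with $v$ $k$-sparse.*

□ Let $X\ne0$ be a symmetric matrix supporting $\mathcal F_k$ at $S$. Its principal submatrices of order at most $k$ are positive semidefinite. Let $Z=\{i:X_{ii}=0\}$. The rows of $X$ indexed by $Z$ vanish, so we can fix an index $p\notin Z$.

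Every $v$ in a decomposition of $S$ has $v^TXv=0$. We claim that

$$v_i(Xv)_i=0\quad(i\notin Z),\qquad v_z(Xv)_p=0\quad(z\in Z). \tag{A.1}$$

The first equations hold because $v$ is in the kernel of the principal submatrix on its support. For the second, suppose $v_z\ne0$ and put $v'=v-v_ze_z$. Then $Xv'=Xv$ and $v'^TXv'=0$. The support of $v'$ together with $p$ has at most $k$ elements, so $(Xv')_p=0$.

The equations (A.1) are $d$ linear conditions on $vv^T$, and they are independent. Indeed, the symmetric matrix representing the condition for $i\notin Z$ has exactly one non-zero diagonal entry, at $(i,i)$. The matrices for $z\in Z$ have zero diagonal, and among them only the one for $z$ has a non-zero $(z,p)$ entry.

So all the terms lie in a space of dimension $\binom{d+1}2-d=\binom d2$. Carathéodory's theorem for cones completes the argument. ■

Now let $K$ be a product, and let $t$ be maximal with $K-tI\in\mathcal F_k$. By (2.1), $t>0$. If $K=tI$, one expert suffices. Otherwise write the boundary point $K-tI$ with at most $\binom d2$ terms, and share $tI$ equally among them. Each term becomes an expert by Lemma 2.

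## A.3 The Bound $\tau(d,r)$

□ Let $\mathcal B$ be a family attaining $\tau(d,r)$. For $B\in\mathcal B$, let $\mathcal L_B$ be the space of symmetric matrices whose $(i,j)$ entry vanishes whenever $i\ne j$ both lie outside $B$.

The support of a $k$-sparse vector $v$ lies in some set $B+l$ with $B\in\mathcal B$, and then $vv^T\in\mathcal L_B$. It follows that $\sum_B\mathcal L_B$ is the space of all symmetric matrices. It also follows, by (2.1), that a product can be written as $K=\sum_BH_B$ with each $H_B\in\mathcal L_B$ positive definite.

Under a Gaussian with a positive definite precision $H\in\mathcal L_B$, the coordinates outside $B$ are independent given the $r$ coordinates in $B$. Hence $H^{-1}=WW^T+\Psi_0$, with $W\in\mathbb R^{d\times r}$ and $\Psi_0\succeq0$ diagonal. So $(H^{-1}+tI)^{-1}$ is an expert for every $t>0$.

The map

$$\big(t,(H_B)\big)\mapsto\sum_B(H_B^{-1}+tI)^{-1}$$

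is smooth near the chosen point at $t=0$. At $t=0$ it is linear and onto in the variables $H_B\in\mathcal L_B$. By the implicit function theorem it takes the value $K$ for some small $t>0$ and nearby positive definite $H_B$. ■

# Appendix B: Ranks of the Separated Families

This appendix proves Proposition 6. We identify each coordinate with its label.

## B.1 The Cases $k=3$ and $k=4$

Take labels that include $-n,\dots,n$, where $n=\lfloor(d-1)/2\rfloor$, and let $\mathcal T=\{a(T)=0\}$.

□ For $k=3$ no two members share a pair, so the matrices $E_T$ are independent. The triples $\{u,v,-u-v\}$ with $0<u<v$ and $u+v\le n$, together with their negatives, number $n^2/2-O(n)=d^2/8-O(d)$.

For $k=4$ and a label $\alpha$ with $|\alpha|=j\le n$, let $\mathcal R_\alpha$ be the set of triples in the open interval $(-j,j)$ with sum $-\alpha$. Let $r_\alpha$ be the dimension of the span of their indicator vectors. Then

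$$\operatorname{rank}\mathcal T\ge\sum_\alpha r_\alpha .$$

To see this, choose independent indicators $1_R$ for each $\alpha$. In a linear relation among the corresponding matrices $E_{R+\alpha}$, inspect the row of a participating $\alpha$ of largest absolute value. Only the terms belonging to that $\alpha$ contribute to it, so their coefficients vanish.

By symmetry take $\alpha=-j$, and write $j=3p+s$ with $s\in\{0,1,2\}$. Subtract $p$ from the labels. They now fill $[-(4p+s-1),\,2p+s-1]$, and the triples must sum to $s$.

Let $y$ be in this interval, with $|y|\ge5$. Write $s-y$ as a sum of two distinct integers, each within $1$ of $(s-y)/2$. Their absolute values are at most $|y|/2+2<|y|$. They lie in the interval if $y>0$, and also if $-(4p-6)\le y<0$.

So all but at most $16$ values of $y$ are the entry of strictly largest absolute value in some triple. These triples have independent indicators, and $r_\alpha\ge2j-17$. Summing over $\alpha$ gives $2n^2-O(n)=d^2/2-O(d)$. ■

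## B.2 The Labels for $k\ge5$

Let $M$ be the odd number in $\{d,d+1\}$, and assume that it exceeds a large absolute constant. The set

$$A^\circ=\{x\text{ even}:|x|\le30\}\cup\{x\text{ odd}:33\le|x|\le M\}$$

has $M$ elements, any two of which differ by at least two. The label set $\mathcal A$ is $A^\circ$ if $d$ is odd, and $A^\circ\setminus\{0\}$ if $d$ is even. Below, $O(1)$ denotes an absolute constant.

**Lemma B.1.** *Let $S\subset A^\circ$ omit at most $9$ elements. Let $2\le j\le M/2$, and let $t$ be an integer with $|t|\le2M/3+1$, which is even if $j=2$. Then $S$ has a $j$-subset with sum $t$.*

□ If $j\ge3$, first choose one or two elements of $S$, according as $j$ is odd or even. Take them of absolute value at most $55$, with a sum of the same parity as $t$. If $j=2$, choose none.

The remaining sum $t'$ is even, and $|t'|\le2M/3+O(1)$. There are at least $M/2$ odd integers $y$ with $y$ and $t'-y$ in $[-M,M]$. All but $O(1)$ of them give two distinct unused elements of $S$. Take one such pair.

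Complete the subset with at most $M/4$ pairs $\{x,-x\}$. At least $M/2-O(1)$ such pairs are available. ■

Call $(x,y,x',y')$ a *move* in $S$ if these are four distinct elements of $S$ with $x+y=x'+y'$ and $|x+y|\le M/3$. A function $\varphi$ *respects* the move if $\varphi(x)+\varphi(y)=\varphi(x')+\varphi(y')$.

**Lemma B.2.** *Let $S\subset A^\circ$ omit at most $5$ elements, and let $\varphi:S\to\mathbb R$. Suppose that, for each fixed pair $x,x'$, the function $\varphi$ respects all but at most $18$ of the moves $(x,y,x',y')$ in $S$. Then $\varphi$ is affine.*

□ Fix an even $\delta$ with $2\le\delta\le80$. Put $g_\delta(x)=\varphi(x+\delta)-\varphi(x)$ wherever this is defined.

Let $x,\tilde x$ be points of its domain with $|x-\tilde x|\le M/10$. At least $M/10$ odd integers $y\in[-M,M]$ satisfy $|x+y|\le M/3$ and $|\tilde x+y|\le M/3$. For all but $O(1)$ of them, both $(x,y,x+\delta,y-\delta)$ and $(\tilde x,y,\tilde x+\delta,y-\delta)$ are respected moves. Hence

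$$g_\delta(x)=\varphi(y)-\varphi(y-\delta)=g_\delta(\tilde x).$$

The domain contains all but $O(1)$ odd integers of $[-M,M]$, so $g_\delta$ is constant. Evaluating it on a run of $41$ consecutive odd elements of $S$ gives $g_\delta=\gamma\delta$, where $\gamma=g_2/2$.

The even elements of $S$ differ by at most $60$, and consecutive odd elements differ by at most $76$. Therefore $\varphi(x)-\gamma x$ is constant on the even elements and constant on the odd elements.

Finally, fix an even $x\in S$ with $x+63\in S$. At least $25$ even values of $y$ make $(x,y,x+63,y-63)$ a move in $S$. One of these moves is respected. It exchanges two even elements for two odd ones, so the two constants agree. ■

**Lemma B.3.** *Let $S\subset A^\circ$ omit at most $5$ elements. Let $3\le h\le M/2$, and let $t$ be an integer with $|t|\le M/3$. Suppose $\sum_{x\in R}\varphi(x)$ takes the same value for all $h$-subsets $R\subset S$ with $a(R)\in\{t,t+1\}$. Then $\varphi$ is constant on $S$.*

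□ A move $(x,y,x',y')$ is respected if the rest of $S$ has an $(h-2)$-subset with sum in $\{z,z+1\}$, where $z=t-x-y$. For $h\ge4$, Lemma B.1 always provides one.

For $h=3$, fix $x,x'$. The set $\{z,z+1\}$ contains an element of $A^\circ$ unless $z\in\{31,-32\}$. That element is omitted from $S$, or equals $x$ or $x'$, for at most $14$ values of $y$. It equals $y$ or $y'$ for at most $2$ values of $y$. So there are at most $18$ exceptions.

By Lemma B.2, $\varphi$ is affine. By Lemma B.1, both sums $t$ and $t+1$ occur, so its slope is zero. ■

## B.3 The Rank for $5\le k\le d/2$

Let $\mathcal T=\{T\subset\mathcal A:|T|=k,\ a(T)\in\{0,1\}\}$. Consider the symmetric matrices $Y$ with zero diagonal such that

$$f(T):=\sum_{\{i,j\}\subset T}Y_{ij}=0\qquad\text{for all }T\in\mathcal T .$$

It is enough to show that they form a space of dimension at most one. The off-diagonal parts of the matrices $E_T$ then span a space of dimension at least $\binom d2-1$.

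□ Take a move $(x,y,x',y')$ in $\mathcal A$, and put $\sigma=x+y$ and $S=\mathcal A\setminus\{x,y,x',y'\}$. Let $R\subset S$ have $k-2$ elements and sum $-\sigma$ or $1-\sigma$. Then

$$0=f(R+x+y)-f(R+x'+y')=Y_{xy}-Y_{x'y'}+\sum_{j\in R}\big(Y_{jx}+Y_{jy}-Y_{jx'}-Y_{jy'}\big).$$

Since $k-2\ge3$, Lemma B.3 shows that the expression in brackets is the same for all $j\in S$.

Consequently, for any labels $i\ne j$, the function $l\mapsto Y_{il}-Y_{jl}$ respects every move in $\mathcal A\setminus\{i,j\}$. By Lemma B.2 it is affine there. Write its slope as $(i-j)\lambda_{\{i,j\}}$. For four distinct labels,

$$\lambda_{\{i,j\}}=\frac{Y_{il}-Y_{jl}-Y_{in}+Y_{jn}}{(i-j)(l-n)}=\lambda_{\{l,n\}} .$$

Any two pairs are both disjoint from some third pair, so all these numbers equal one constant $\lambda$.

Put $Y'_{ij}=Y_{ij}-\lambda ij$ for $i\ne j$. Then $Y'_{il}-Y'_{jl}$ does not depend on $l\notin\{i,j\}$. So, for distinct $i,j,l$, the number

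$$g_i=\tfrac12\big(Y'_{ij}+Y'_{il}-Y'_{jl}\big)$$

does not depend on $l$, nor by symmetry on $j$. It satisfies $Y'_{ij}=g_i+g_j$. Substituting into $f$ gives

$$f(T)=\frac\lambda2\,a(T)\big(a(T)-1\big)+\sum_{i\in T}\varphi(i),\qquad\varphi(i)=(k-1)g_i+\frac\lambda2(i-i^2).$$

The first term vanishes on $\mathcal T$, hence so does the second. By Lemma B.3 with $h=k$ and $t=0$, the function $\varphi$ is constant, and therefore zero. Thus the numbers $g_i$, and with them $Y$, are fixed multiples of $\lambda$. ■

# Appendix C: The Graphs Used in Section 3.3

□ Fix an integer $s>\max\{2,1/\eta\}$, and put $Q=\lfloor(d/k)^{1/s}\rfloor$ and $q=\lfloor Q/k\rfloor$. By the pigeonhole principle, some sphere centred at the origin contains at least $q^{s-2}/s$ points of $\{0,\dots,q-1\}^s$. For large $d$ this number exceeds $d^{1-2\eta}$. Let $S$ consist of $\Delta$ of these points.

The vertex set is $\{0,\dots,k-1\}\times\mathbb Z_Q^s$. Its size $n=kQ^s$ lies between $d/2$ and $d$ for large $d$. The family $\mathcal T$ consists of the cliques

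$$\{(j,\,x+jb):0\le j<k\},\qquad x\in\mathbb Z_Q^s,\quad b\in S,$$

and $\Gamma$ is their union.

For $0\le i<j<k$, the coordinates of $(j-i)b$ lie in $[0,Q)$. So an edge determines its direction $b$, and then $x$. Hence the cliques are edge-disjoint, and each vertex lies in exactly $\Delta$ of them.

A triangle with vertices at levels $i<j<l$ has edge directions satisfying

$$(j-i)b_1+(l-j)b_2\equiv(l-i)b_3\pmod Q .$$

Both sides have coordinates in $[0,Q)$, so this is an equality of integer vectors. A sphere is strictly convex, so $b_1=b_2=b_3$, and the triangle lies in one member of $\mathcal T$.

Finally, fix one edge of any $k$-clique of $\Gamma$. Every other vertex of the clique forms a triangle with this edge, and so lies in the unique member of $\mathcal T$ containing the edge. The clique is therefore that member. ■
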